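\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Os}{\mathcal{O}_*}
\numberwithin{equation}{section}

\title{\bf Depth-Independent Fluctuations in Orthogonal Networks: A Short Proof at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a critical tanh network with Gaussian weights, preactivation fluctuations grow linearly with depth. Day, Kahn, and Roberts found that Haar-orthogonal weights remove this growth: to leading order in inverse width, the normalized single-input 4-point vertex settles at $-2$. We give a short, rigorous proof that needs no Weingarten functions, no large-width expansion, and no large-depth ansatz. The idea is that the reciprocal of the mean-square preactivation performs a random walk with order-one steps, each of variance $\mathcal{O}(1/n)$ at width $n$. The proof also gives more than the original statement. At every width $n\geq2$ and every depth $\ell$, the normalized vertex lies within $C/\ell$ of $-2n/(n+2)$, with $C$ independent of the width.
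\end{abstract}

\section{Introduction}

Tuning a multi-layer perceptron (MLP) to criticality keeps its signals from growing or decaying exponentially with depth~\cite{Poole,Schoenholz}, but it does not control how much they vary from one initialization to the next. At width $n$, this variation is measured by the 4-point vertex $V$, the coefficient of $1/n$ in the connected 4-point correlator of preactivations. With Gaussian weights, the ratio $\widetilde V=V/K^2$ of the vertex to the squared kernel grows linearly with the depth $\ell$~\cite{RYH,Hanin}.

Orthogonal weights have long been known to propagate signals better~\cite{Saxe,Pennington}. The main analytic result of Day, Kahn, and Roberts~\cite{DKR} is that, with tanh activations, they make the single-input $\widetilde V$ independent of depth, with large-depth value $-2$. Their derivation computes fourth moments of the weights from Weingarten functions, feeds these into the nearly-Gaussian formalism of Ref.~\cite{RYH} to obtain a recursion for $V$, and solves that recursion with a power-law ansatz. Guillen and Gerken~\cite{GG} have since organized such recursions into Feynman rules and developed their large-depth expansions.

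In this paper we prove the result by following one scalar, the reciprocal $r$ of the mean-square preactivation. An orthogonal matrix leaves $r$ unchanged, and the activation adds to it an order-one amount with variance $\mathcal{O}(1/n)$. After $\ell$ layers, $r$ has size of order $\ell$ and variance $\mathcal{O}(\ell/n)$, so its relative fluctuations \emph{decrease} with depth. What remains of the vertex is its value for a uniform point on a sphere, which is $-2$ at large width. The tools are Jensen's inequality and the Poincar\'e inequality on the sphere. Since nothing is expanded in $1/n$, the argument also shows that this correlator has no cutoff in $\ell/n$, as suggested in the outlook of Ref.~\cite{DKR}.

The paper is arranged as follows. Sec.~\ref{sec:prelim} fixes notation and states the result. Sec.~\ref{sec:sphere} expresses the vertex through the variance of the norm, which already settles linear and ReLU networks. Secs.~\ref{sec:step} and~\ref{sec:depth} complete the proof for tanh. The rest is not needed for that proof: Sec.~\ref{sec:metric} treats the metric, Sec.~\ref{sec:previous} compares with earlier work, Sec.~\ref{sec:conclusion} concludes, and Appendix~\ref{app:wide} covers the other activations of the $K^*=0$ class.

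\section{Notation and preliminaries}
\label{sec:prelim}

We use the setting of Ref.~\cite{DKR}. For a width $n\geq2$ and a fixed nonzero input $\bx\in\mathbb{R}^n$, the preactivations are
\be
\bz^{(1)}=W^{(1)}\bx,\qquad \bz^{(\ell+1)}=W^{(\ell+1)}\sigma(\bz^{(\ell)}),
\ee
where $\sigma$ acts entrywise and the $W^{(\ell)}/\sqrt{C_W}$ are independent Haar-distributed $n\times n$ orthogonal matrices. The biases vanish at criticality, and the critical weight scale is $C_W=1$ for tanh and linear activations and $C_W=2$ for ReLU.

The metric $G^{(\ell)}$ and the finite-width vertex $V_n^{(\ell)}$ are defined by
\be
\label{eq:defs}
\E\big[z^{(\ell)}_iz^{(\ell)}_j\big]=\delta_{ij}G^{(\ell)},\qquad
\E\big[z^{(\ell)}_iz^{(\ell)}_jz^{(\ell)}_kz^{(\ell)}_m\big]_{\rm conn.}=\frac{V_n^{(\ell)}}{n}\,\big(\delta_{ij}\delta_{km}+\delta_{ik}\delta_{jm}+\delta_{im}\delta_{jk}\big),
\ee
and we set $\widetilde V_n^{(\ell)}=V_n^{(\ell)}/(G^{(\ell)})^2$. The leading-order quantities $K^{(\ell)}$, $V^{(\ell)}$, and $\widetilde V^{(\ell)}$ of Ref.~\cite{DKR} are the limits of these three as $n\to\infty$, at fixed $\ell$ and fixed $\|\bx\|^2/n$.\footnote{That these limits exist is built into the definitions of Ref.~\cite{DKR}. It is verified in Appendix~\ref{app:wide}.}

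\medskip
\noindent\textbf{Theorem.} \emph{Let $\sigma=\tanh$ and $C_W=1$. For each $Q>0$ there is a constant $C$, depending only on $Q$, such that for all $n\geq2$, all $\ell\geq1$, and all inputs with $0<\|\bx\|^2/n\leq Q$,}
\be
\label{eq:main}
0\;\leq\;\widetilde V_n^{(\ell)}+\frac{2n}{n+2}\;\leq\;\frac{C}{\ell}.
\ee
\emph{In particular, at leading order in $1/n$ we have $\widetilde V^{(\ell)}=-2+\mathcal{O}(1/\ell)$.}
\medskip

Throughout, $\bu$ is a uniform point on the sphere $\|\bu\|^2=n$. A standard Gaussian vector factors as $\mathbf{g}=\sqrt S\,\bu$, with $S=\|\mathbf{g}\|^2/n$ independent of $\bu$. Moments of $\bu$ of degree $2k$ are therefore Gaussian moments divided by $\E[S^k]$. Since $\E[S^2]=(n+2)/n$ and $\E[S^k]\geq1$,
\be
\label{eq:moments}
\E[u_iu_j]=\delta_{ij},\quad
\E[u_iu_ju_ku_m]=\frac{n}{n+2}\big(\delta_{ij}\delta_{km}+\delta_{ik}\delta_{jm}+\delta_{im}\delta_{jk}\big),\quad
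\E[u_1^{2k}]\leq(2k-1)!!\,.
\ee

We use two standard variance bounds. First, $\Var f(X)\leq\lambda^2\Var X$ if $f$ is $\lambda$-Lipschitz on the range of $X$, because $\Var X=\frac12\E[(X-X')^2]$ for an independent copy $X'$. Second, the Laplacian on our sphere has spectral gap $(n-1)/n\geq1/2$, which gives the Poincar\'e inequality~\cite{BGL}
\be
\label{eq:poincare}
\Var F(\bu)\leq2\,\E\,\|\nabla F(\bu)\|^2
\ee
for every $F$ that is continuously differentiable near the sphere. Here $\nabla$ is the gradient in $\mathbb{R}^n$, which is at least as long as the tangential gradient.

\section{Exact reduction to the preactivation norm}
\label{sec:sphere}

Let $q_\ell=\|\bz^{(\ell)}\|^2/n$. A Haar matrix sends any fixed vector to a uniform point on the sphere of the same radius. Conditioning on the earlier layers, we can thus write
\be
\label{eq:chain}
\bz^{(\ell)}=\sqrt{q_\ell}\;\bu^{(\ell)},\qquad
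q_{\ell+1}=\frac{C_W}{n}\sum_{i=1}^n\sigma\big(\sqrt{q_\ell}\,u_i^{(\ell)}\big)^2,\qquad
q_1=\frac{C_W\|\bx\|^2}{n},
\ee
where $\bu^{(\ell)}$ is a copy of $\bu$ independent of $q_\ell$. Eq.~\eqref{eq:moments} now confirms the index structure in Eq.~\eqref{eq:defs}, with $G^{(\ell)}=\E q_\ell$ and $V_n^{(\ell)}/n=\frac{n}{n+2}\E[q_\ell^2]-(\E q_\ell)^2$. Equivalently,
\be
\label{eq:reduction}
\widetilde V_n^{(\ell)}=\frac{n}{n+2}\left(-2+\frac{n\Var q_\ell}{(\E q_\ell)^2}\right).
\ee
This identity holds for any activation. It gives the lower bound in Eq.~\eqref{eq:main}, and it leaves only the relative variance of $q_\ell$ to be estimated.

As a warm-up, consider the two scale-invariant activations. In a linear network $q_\ell$ is constant, so
\be
\widetilde V_n^{(\ell)}=-\frac{2n}{n+2}\qquad\text{(linear)}.
\ee
In a ReLU network, each layer multiplies $q_\ell$ by an independent copy of $1+\frac1n\sum_i\operatorname{sgn}(u_i)u_i^2$. By sign symmetry, this factor has mean $1$ and variance $\E[u_1^4]/n=3/(n+2)$. Hence
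\be
\widetilde V_n^{(\ell)}=\frac{n}{n+2}\left(-2+n\Big[\Big(1+\frac{3}{n+2}\Big)^{\ell-1}-1\Big]\right)\;\xrightarrow{\;n\to\infty\;}\;3\ell-5\qquad\text{(ReLU)}.
\ee
Both results agree with Ref.~\cite{DKR}.

\section{Fluctuations of critical tanh networks}
\label{sec:tanh}

We now take $\sigma=\tanh$, $C_W=1$, and $0<q_1\leq Q$. Since $0<|\tanh z|<|z|$ for $z\neq0$, we have $0<q_\ell\leq Q$ at every layer. The letter $C$ denotes constants that depend only on $Q$ and may change from line to line.

\subsection{Recursion for the reciprocal norm}
\label{sec:step}

Define $\psi$ by $\tanh^2\!\sqrt t=t-t^2\psi(t)$. Because $\tanh^2z=z^2-\frac23z^4+\cdots$ is even and analytic, $\psi$ is smooth on $[0,\infty)$ with $\psi(0)=2/3$. At infinity $\psi=\mathcal{O}(1/t)$ and $\psi'=\mathcal{O}(1/t^2)$, so $\psi$, $\psi'$, and $t\psi'$ are all bounded. Eq.~\eqref{eq:chain} reads $q_{\ell+1}=q_\ell-q_\ell^2N(q_\ell,\bu^{(\ell)})$ with $N$ as below, so the reciprocal $r_\ell=1/q_\ell$ obeys
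\be
\label{eq:walk}
r_{\ell+1}=r_\ell+D(q_\ell,\bu^{(\ell)}),\qquad
D=\frac{N}{1-qN},\qquad
N(q,\bu)=\frac1n\sum_iu_i^4\,\psi(qu_i^2).
\ee
We need to bound the step $D$ and its first derivatives.

\paragraph{Size of a step.} For $t\geq0$,
\be
\label{eq:sandwich}
\frac{t}{1+t}\;\leq\;\tanh^2\!\sqrt t\;\leq\;\frac{t}{1+2t/3}.
\ee
Indeed, the middle term is $s/(1+s)$ with $s=\sinh^2\!\sqrt t$, and the two inequalities say that $0\leq s-t\leq ts/3$. This holds term by term in the series $s=\sum_{k\geq1}2^{2k-1}t^k/(2k)!$, where each coefficient is at most a third of the previous one.

Put $t=qu_i^2$ in Eq.~\eqref{eq:sandwich} and average over $i$. On the right, apply Jensen's inequality to the concave function $t/(1+2t/3)$. On the left, apply it to the convex function $1/(1+t)$, with weights $u_i^2/n$. Writing $m=\frac1n\sum_iu_i^4$, we find that the average lies between $q/(1+qm)$ and $q/(1+2q/3)$. Taking reciprocals,
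\be
\label{eq:size}
\tfrac23\leq D\leq m.
\ee

\paragraph{Derivatives of a step.} Let $M=\frac1n\sum_iu_i^6$. Cauchy--Schwarz gives $1\leq m\leq m^2\leq M$. Also $\E[M^k]\leq\E[u_1^{6k}]$, so by Eq.~\eqref{eq:moments} each moment of $M$ is bounded independently of $n$. The bounds on $\psi$ give $|\partial_qN|\leq CM$ and $|\partial_{u_i}N|\leq C|u_i|^3/n$. Moreover, $(1-qN)^{-1}=1+qD\leq CM$ for $0<q\leq Q$. Differentiating $D$ in Eq.~\eqref{eq:walk} therefore gives, on the sphere,
\be
|\partial_qD|=\left|\frac{\partial_qN}{(1-qN)^2}+D^2\right|\leq CM^3,\qquad
\|\nabla_{\bu}D\|^2=\frac{\|\nabla_{\bu}N\|^2}{(1-qN)^4}\leq\frac{CM^5}{n}.
\ee
Let $d(q)=\E\,D(q,\bu)$ be the mean step. Averaging the first bound, and inserting the second into Eq.~\eqref{eq:poincare}, we obtain
\be
\label{eq:step}
|d'(q)|\leq C,\qquad \Var D(q,\bu)\leq\frac Cn\qquad(0<q\leq Q).
\ee

\subsection{Depth dependence of $V$}
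\label{sec:depth}

Set $b_\ell=r_1+\frac23(\ell-1)$, so that $b_\ell\geq\ell/C$. Eq.~\eqref{eq:size} and $\E m\leq3$ give
\be
\label{eq:growth}
r_\ell\geq b_\ell\quad\text{always},\qquad \E r_\ell\leq\tfrac92b_\ell.
\ee
By Eq.~\eqref{eq:step}, the map $r\mapsto r+d(1/r)$ is $(1+C/\ell^2)$-Lipschitz on $[b_\ell,\infty)$. Conditioning on $r_\ell$ in Eq.~\eqref{eq:walk}, we get
\be
\Var r_{\ell+1}=\Var\big[r_\ell+d(1/r_\ell)\big]+\E\big[\Var(r_{\ell+1}\,|\,r_\ell)\big]
\leq\Big(1+\frac{C}{\ell^2}\Big)^2\Var r_\ell+\frac Cn.
\ee
The product $\prod_\ell(1+C/\ell^2)$ converges and $\Var r_1=0$, so
\be
\label{eq:varr}
\Var r_\ell\leq\frac{C\ell}{n}.
\ee
Finally, $r\mapsto1/r$ is $b_\ell^{-2}$-Lipschitz on $[b_\ell,\infty)$, and $\E q_\ell\geq1/\E r_\ell\geq2/(9b_\ell)$. Hence
\be
\frac{n\Var q_\ell}{(\E q_\ell)^2}\leq\frac{C\,n\Var r_\ell}{b_\ell^2}\leq\frac C\ell.
\ee
Substituting into Eq.~\eqref{eq:reduction} proves Eq.~\eqref{eq:main}. Since $C$ does not depend on $n$, we may let $n\to\infty$ and conclude that
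\be
\widetilde V^{(\ell)}=-2+\mathcal{O}(1/\ell)\qquad\text{(tanh)}.
\ee
This completes the proof of the Theorem.\hfill$\square$

\subsection{The metric at finite width}
\label{sec:metric}

The same estimates determine $G^{(\ell)}$. As $q\to0$, the mean step tends to $\frac23\E m=2n/(n+2)$, and by Eq.~\eqref{eq:step} it differs from this value by at most $Cq$. Summing over layers gives $\E r_\ell=r_1+\frac{2n}{n+2}(\ell-1)+\mathcal{O}(\log\ell)$. Also, by Eqs.~\eqref{eq:growth} and~\eqref{eq:varr},
\be
0\leq G^{(\ell)}-\frac{1}{\E r_\ell}=\E\left[\frac{(r_\ell-\E r_\ell)^2}{r_\ell\,(\E r_\ell)^2}\right]\leq\frac{C}{n\ell^2}.
\ee
Thus, for fixed $q_1$ and uniformly in $n$,
\be
\label{eq:metric}
G^{(\ell)}=\frac{1}{2\ell}\Big(1+\frac2n\Big)+\mathcal{O}\Big(\frac{\log\ell}{\ell^2}\Big).
\ee
In particular $K^{(\ell)}\sim1/(2\ell)$, and so $V^{(\ell)}\sim-1/(2\ell^2)$. The factor $1+2/n$ appears in Ref.~\cite{DKR} as a next-to-leading-order correction. Eq.~\eqref{eq:metric} shows that it is exact when the depth is taken large at fixed width.

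\subsection{Relation to previous work}
\label{sec:previous}

In Refs.~\cite{DKR,GG}, the large-depth behavior of $V$ comes from matching coefficients in a recursion. This requires the asymptotics of the kernel and the Taylor coefficients of several Gaussian expectations. Here the value $-2$ is fixed by the sphere in Eq.~\eqref{eq:reduction} before the activation is chosen, and only crude bounds are needed afterwards. Orthogonality enters through Eq.~\eqref{eq:chain}. A Gaussian matrix would also multiply $q_\ell$ by an independent copy of $S$, adding relative variance $2/n$ at every layer.

Several of our ingredients are known. The spherical law of the preactivations is derived for linear networks in Ref.~\cite{DKR} and is used for nonlinear ones by Collins and Hayase~\cite{CH}. For Gaussian weights, Hanin~\cite{Hanin} expresses the fourth cumulant through the variance of a layer average, and Avelin~\cite{Avelin} studies the squared-norm Markov chain of tanh networks. Passing to the reciprocal is the classical way to analyze an iteration $q\mapsto q-aq^2+\cdots$~\cite{deBruijn}. The observation that in orthogonal networks only the nonlinearity produces fluctuations appears, within large-width expansions, in work of Combette, Pustelnik, and Venaille~\cite{CPV} and of Caesar~\cite{Caesar}. To our knowledge, the use of the random walk~\eqref{eq:walk} to bound the vertex, and the width-uniform estimate~\eqref{eq:main}, are new.

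\section{Conclusion and outlook}
\label{sec:conclusion}

The depth independence of the normalized vertex in orthogonal tanh networks follows from the fact that a random walk with positive drift has shrinking relative fluctuations. This explanation is valid at any ratio of depth to width. We have treated a single input, as does the depth-independence result of Ref.~\cite{DKR}. Multi-input vertices and correlators of the neural tangent kernel are studied numerically there and perturbatively in Ref.~\cite{GG}. It would be interesting to know whether they also admit a change of variables that gives bounds uniform in the width.

\appendix

\section{Other activations in the $K^*=0$ class}
\label{app:wide}

Ref.~\cite{DKR} carries out its large-depth calculation for tanh but asserts depth independence for the whole $K^*=0$ class. Here we prove that assertion at leading order in $1/n$, along with the existence of the limits $K^{(\ell)}$ and $V^{(\ell)}$. The subtraction of the quadratic term in Eq.~\eqref{eq:linearize} is the single-input case of the projection described in Sec.~S4 of Ref.~\cite{Caesar}.

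Let $\sigma$ be smooth with polynomially bounded derivatives, $\sigma(0)=0$, and $\sigma'(0)\neq0$. Take $C_W=1/\sigma'(0)^2$ and write
\be
\varphi(z)=C_W\sigma(z)^2=z^2+\beta z^3-\tfrac a3z^4+\mathcal{O}(z^5),\qquad\beta=\sigma''(0)/\sigma'(0).
\ee
With $g$ a standard Gaussian, put $f(K)=\E\varphi(\sqrt K g)$, and define $K^{(1)}=q_1$ and $K^{(\ell+1)}=f(K^{(\ell)})>0$.

\subsection{The large-width limit}

Write $X=\Os(n^{-\alpha})$ if $n^\alpha X$ stays bounded in each $L^p$, $p<\infty$, as $n\to\infty$. By H\"older's inequality, these orders multiply. Centered averages of $n$ i.i.d.\ variables with all moments finite are $\Os(n^{-1/2})$, and the negative moments of the $\chi^2$ distribution give $1/S=\Os(1)$.

Abbreviate $K=K^{(\ell)}$ and $\chi=f'(K)$, and suppose inductively that $q_\ell=K+\Os(n^{-1/2})$. Realize $\bu^{(\ell)}$ as $\mathbf{g}/\sqrt S$ with $\mathbf{g}$ independent of $q_\ell$, and let $\tau=\sqrt{q_\ell/S}$. Then $\tau^2-K$ and $\tau-\sqrt K$ are $\Os(n^{-1/2})$, and
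\be
2\sqrt K\,(\tau-\sqrt K)=\tau^2-K+\Os(1/n)=q_\ell-K-K(S-1)+\Os(1/n).
\ee
Expand $q_{\ell+1}=\frac1n\sum_i\varphi(\tau g_i)$ about $\tau=\sqrt K$. The first derivative is $\frac1n\sum_ig_i\varphi'(\sqrt Kg_i)=2\sqrt K\chi+\Os(n^{-1/2})$, and the second-order remainder is $\Os(1/n)$. Therefore
\be
\label{eq:linearize}
\begin{gathered}
q_{\ell+1}-K^{(\ell+1)}=\chi\,(q_\ell-K)+\frac1n\sum_i\big[\xi(g_i)-\E\xi\big]+\Os(1/n),\\
\xi(g)=\varphi(\sqrt Kg)-\chi Kg^2,
\end{gathered}
\ee
which closes the induction. The first two terms on the right are independent. Hence $G^{(\ell)}\to K^{(\ell)}$, and the limits $v_\ell=\lim_n n\Var q_\ell$ exist and satisfy
\be
\label{eq:v}
v_{\ell+1}=\chi^2v_\ell+\Var\xi,\qquad v_1=0.
\ee
By Eq.~\eqref{eq:reduction}, $V^{(\ell)}=v_\ell-2(K^{(\ell)})^2$. Gaussian integration by parts gives $\Var\xi=\Var\varphi(\sqrt Kg)-2\chi^2K^2$, so Eq.~\eqref{eq:v} is equivalent to the single-input recursion of Ref.~\cite{DKR},
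\be
V^{(\ell+1)}=\chi^2V^{(\ell)}+\E\big[\varphi(\sqrt Kg)^2\big]-3\big(\E\varphi(\sqrt Kg)\big)^2.
\ee

\subsection{The large-depth limit}

Assume, as the definition of the class requires~\cite{RYH}, that the fixed point is stable and attracts the input: $a>0$ and $K^{(\ell)}\to0$. For small $K$,
\be
f(K)=K-aK^2+\mathcal{O}(K^3),\quad\chi=1-2aK+\mathcal{O}(K^2),\quad\Var\xi=15\beta^2K^3+\mathcal{O}(K^4).
\ee
The last formula holds because, in $L^2$, the even part of $\xi$ is $\mathcal{O}(K^2)$ and the odd part is $\beta K^{3/2}g^3+\mathcal{O}(K^{5/2})$. The first shows that $1/K^{(\ell+1)}-1/K^{(\ell)}\to a$, so $\sum_\ell K^{(\ell)}=\infty$.

Let $e_\ell=v_\ell/(K^{(\ell)})^2-15\beta^2/(2a)$. Eq.~\eqref{eq:v} becomes
\be
e_{\ell+1}=\big(1-2aK+\mathcal{O}(K^2)\big)\,e_\ell+\mathcal{O}(K^2).
\ee
For any $\epsilon>0$ and all large $\ell$, this gives $|e_{\ell+1}|-\epsilon\leq(1-aK^{(\ell)})(|e_\ell|-\epsilon)$. Since $\sum_\ell K^{(\ell)}$ diverges, $e_\ell\to0$, that is,
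\be
\lim_{\ell\to\infty}\widetilde V^{(\ell)}=-2+\frac{15\beta^2}{2a}\qquad(K^*=0\text{ class}).
\ee
The normalized vertex thus saturates throughout the class, and its limit is $-2$ exactly when $\sigma''(0)=0$. The ``mixed'' initialization of Ref.~\cite{DKR}, with a Gaussian first layer, replaces $q_1$ by $K^{(1)}S$. This changes the initial condition to $v_1=2(K^{(1)})^2$ and leaves the limit unchanged.

\end{document}
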